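# Confidence Level and Sampling Cost of Multistage Fixed-Width Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval of prescribed width is commonly obtained by sampling in stages until a fixed-sample interval is short enough. We determine the confidence level that this procedure delivers. For a small nominal error probability $\alpha$, the worst-case error probability of the Clopper–Pearson interval is inflated by a factor of order $\ln(1/\alpha)/\ln\ln(1/\alpha)$, and that of the Chernoff–Hoeffding interval by the square root of this factor. We find the exact constants, uniformly in the width and with no limit on the number of stages. No other interval of the same width, computed from the same data, avoids the loss. We also construct a scheme whose expected sample size is optimal to second order for the rare events responsible for the loss, and we extend the coverage bound to bounded variables.

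## 1 Introduction

Monte Carlo experiments and sample surveys are often required to end with a confidence interval of prescribed width $2\varepsilon$. For a binomial parameter $p$, the number of observations needed depends strongly on $p$ itself. A natural remedy is to recompute a fixed-sample interval as the data accumulate, and to stop once it is short enough. Chow and Robbins [5] showed that a procedure of this type attains its nominal level as $\varepsilon\to0$ with the distribution held fixed. This gives no guarantee that is uniform in $p$.

Chen [3, Theorems 5 and 6] obtained a uniform confidence level $1-\delta$ for the Clopper–Pearson and Chernoff–Hoeffding intervals by computing them at a reduced level $\zeta\delta$. His explicit condition on $\zeta$ is a union bound over the stages. It forces $\zeta\to0$ when the stages are refined or when $\varepsilon\to0$. Later work tunes such parameters numerically for each design [4, 7], or optimizes the stopping rule for coverage averaged over a prior [16]. Confidence sequences [12, 10, 14] are valid at every stopping time, but they use different intervals. To our knowledge, it has not been determined how much confidence the ordinary intervals lose.

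Some loss does occur. Toss a fair coin in groups of three until the 95% Clopper–Pearson interval has width at most $0.49$. Sampling can end with $0,1,2,3$ heads after $6,9,12,15$ tosses, along $1,6,33,182$ paths respectively. Each of the four intervals lies below $1/2$. Together with their mirror images, these paths have probability above $0.08$.

In this paper we find the exact asymptotic size of the loss. Its source is the following. Let $\alpha$ be the nominal error probability of each limit, and put $\Lambda=\ln(1/\alpha)$. While fewer than about $\Lambda/\ln\Lambda$ successes have been seen, the lower limit is almost zero. The width criterion then amounts to a significance test of $p=2\varepsilon$, repeated once for each number of successes. Repeated testing is known to inflate error probabilities [1, 15]. Our main task is to prove that all other sample paths contribute negligibly, whatever the stages and however small $\varepsilon$ is.

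The same effect governs the best possible sample size. A term $-\frac12\ln\ln(1/\delta)$ is familiar from normal quantiles, whereas Pollak [11] found a term $+\frac12\ln\ln(1/\delta)$ for open-ended tests. We show that in fixed-width estimation the optimal coefficient passes continuously from one value to the other when $p$ is of order $1/\ln\ln(1/\delta)$.

Section 2 treats binomial parameters, Section 3 treats bounded variables, and Section 4 concludes. The proofs are collected in the Appendices.

Our notation is as follows. We write $S_n=X_1+\dots+X_n$, $\overline X_n=S_n/n$, $v(x)=x(1-x)$ and $\operatorname{logit}x=\ln\frac{x}{1-x}$. We also put $w=2\varepsilon$ and
$$H(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q},\qquad \kappa(q)=\ln\frac1{1-q},\qquad \chi(q)=\frac q{\kappa(q)} .$$
The relation $a\sim b$ means $a/b\to1$. A subscript on $\Pr$ or $\mathbb E$ gives the parameter.

## 2 Fixed-width Intervals for Binomial Parameters

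Let $X_1,X_2,\dots$ be i.i.d. Bernoulli variables with mean $p\in(0,1)$. Given $S_n=k$, we consider two pairs of limits $L(n,k)$, $U(n,k)$.

- The *Clopper–Pearson* (CP) limits [6] solve $\Pr_L\{S_n\ge k\}=\alpha$ and $\Pr_U\{S_n\le k\}=\alpha$, with $L(n,0)=0$ and $U(n,n)=1$.
- The *Chernoff–Hoeffding* (CH) limits [9] are the endpoints of $\{q\in[0,1]:nH(k/n,q)\le\Lambda\}$.

A *schedule* is a deterministic increasing sequence of sample sizes, called stages, at least one of which is no less than $\Lambda/(2\varepsilon^2)$. It is *fully sequential* if every positive integer is a stage. Sampling ends at the first stage $N$ at which $U-L\le w$, and the interval $(\boldsymbol L,\boldsymbol U)$ of that stage is reported. Such a stage exists by Pinsker's inequality, since the CP interval is contained in the CH interval.

### 2.1 Actual Confidence Level

**Theorem 1.** *Fix $\varepsilon_0<\frac14$. Let $R(\alpha,\varepsilon)$ be the supremum of $\Pr_p\{p\notin(\boldsymbol L,\boldsymbol U)\}$ over all schedules and all $p\in(0,1)$. As $\alpha\to0$, uniformly in $0<\varepsilon\le\varepsilon_0$,*
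$$R(\alpha,\varepsilon)\sim\begin{cases}\chi(2\varepsilon)\,\alpha\,\dfrac{\Lambda}{\ln\Lambda}&\text{for the CP limits},\\[3mm] \chi(2\varepsilon)\,\alpha\,\sqrt{\dfrac{2\Lambda}{\pi\ln\Lambda}}&\text{for the CH limits}.\end{cases}\tag{1}$$
*The same relation holds if only the fully sequential schedule is allowed.*

The factor $\chi(2\varepsilon)$ lies between $0.72$ and $1$. Hence the nominal level can be chosen as a function of $\delta$ alone, independently of the width and of the number of stages.

For example, in [3, Theorem 5] one has $\alpha=\zeta\delta/2$. Put
$$\zeta^*=\frac{2}{\chi(2\varepsilon)}\cdot\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}$$
and fix $\eta\in(0,1)$. For small $\delta$, the choice $\zeta=(1-\eta)\zeta^*$ gives confidence $1-\delta$ under every schedule. The choice $\zeta=(1+\eta)\zeta^*$ fails under the fully sequential one.

### 2.2 Correction after Stopping

One might hope to keep the stopping rule and recover the nominal level by moving the reported interval. This is impossible.

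**Theorem 2.** *Let $N$ be the sample size of the fully sequential CP or CH scheme, with $\varepsilon\le\varepsilon_0<\frac14$. Let $I$ be any open interval of length at most $2\varepsilon$ computed from $X_1,\dots,X_N$ and independent randomization. Then $\sup_p\Pr_p\{p\notin I\}$ is at least $1-o(1)$ times the right side of (1). Here $o(1)\to0$ as $\alpha\to0$, uniformly in $\varepsilon$ and $I$.*

In particular, the bound applies to every point estimator with margin of error $\varepsilon$ that uses at most $N$ observations.

### 2.3 Optimal Expected Sample Size

Lowering $\alpha$ increases the sample size for every $p$, although only paths with few successes or few failures require it. We now make the correction only where it is needed.

For $0<x<1$ there are unique numbers $l(x)<x<u(x)$ in $(0,1)$ such that
$$u(x)-l(x)=w,\qquad H(x,l(x))=H(x,u(x))=:D(x).$$
At the endpoints, set $l(0)=0$, $u(0)=w$, $l(1)=1-w$, $u(1)=1$ and $D(0)=D(1)=\kappa(w)$. Put $\Gamma=\ln(1/\delta)$ and
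$$A(x)=\Gamma-\tfrac12\ln\Gamma+\min\Big\{\ln\Gamma,\ \frac{\kappa(w)}{\min(x,1-x)}\Big\}.$$

**Theorem 3.** *Fix $0<\varepsilon<\frac14$. Let $N$ be the first $n$ such that*
$$nD(\overline X_n)\ge A(\overline X_n)+3\ln\ln\Gamma,$$
*and report $(l(\overline X_N),u(\overline X_N))$. If $\delta$ is sufficiently small, then for every $p\in(0,1)$ the coverage probability is at least $1-\delta$ and*
$$D(p)\,\mathbb E_p[N]\le A(p)+3\ln\ln\Gamma+C,$$
*where $C$ depends only on $\varepsilon$.*

At the points $p_r=r\,\kappa(w)/\ln\Gamma$, with $r>0$ fixed and $\delta$ small,
$$A(p_r)=\Gamma+\Big(\min\Big\{1,\frac1r\Big\}-\frac12\Big)\ln\Gamma .$$
This coefficient of $\ln\Gamma$ cannot be improved on any interval of values of $r$.

**Theorem 4.** *Fix $0<\varepsilon<\frac14$ and $0<r_1<r_2$. Consider any sequential procedure, possibly randomized, which reports an open interval of length at most $2\varepsilon$ with coverage probability at least $1-\delta$ for every $p$. As $\delta\to0$, its sample size satisfies*
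$$\int_{r_1}^{r_2}\big(D(p_r)\,\mathbb E_{p_r}[N]-A(p_r)\big)\,dr\ \ge\ -o(\ln\Gamma).$$

For comparison, the fully sequential CH scheme tuned by Theorem 1 stops when $nD(\overline X_n)$ reaches $\Gamma+(\frac12+o(1))\ln\Gamma$. By inequality (10) in Appendix E, its coefficient at $p_r$ is at least $\frac12$. Theorem 3 improves on it for every $r>1$.

## 3 Fixed-width Intervals for Bounded-variable Means

Now let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $p\in(0,1)$. As noted in [3, Section 4], comparing each observation with an independent uniform variable produces Bernoulli variables of mean $p$, to which Section 2 applies. The CH limits also make sense for a real sum $S_n$, so they can be used without randomization. To first order, this does not increase the worst-case error probability.

**Theorem 5.** *Fix $\varepsilon_0<\frac14$ and apply the CH scheme directly to the sums $S_n$. As $\alpha\to0$,*
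$$\sup\Pr\{p\notin(\boldsymbol L,\boldsymbol U)\}\sim\alpha\sqrt{\frac{2\Lambda}{\pi\ln\Lambda}},$$
*where the supremum is over all such distributions, all schedules and all $0<\varepsilon\le\varepsilon_0$.*

## 4 Conclusion

Stopping when a standard interval becomes short inflates its error probability by a factor that is bounded in the width and in the number of stages, but unbounded in the confidence level. We have identified this factor, shown that no change of the final interval removes it, and determined its effect on the optimal sample size. The results are asymptotic in the confidence level and assume $\varepsilon<\frac14$. They do not replace numerical tuning at a given moderate value of $\delta$.

## A Preliminary Results

Throughout, $w\le w_0=2\varepsilon_0<\frac12$ and $\Lambda$ is large. The letters $c,C$ denote positive constants that may depend on $w_0$ and on parameters declared fixed. All $o(1)$ terms are uniform in the other parameters. The $X_i$ are i.i.d. in $[0,1]$ with mean $p$, and they are Bernoulli whenever the CP limits are used. Put
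$$k(a)=\frac{a\Lambda}{\ln\Lambda},\qquad G(k)=\begin{cases}k&\text{(CP)},\\ \sqrt{2k/\pi}&\text{(CH)}.\end{cases}$$
The right side of (1) is then $\chi(w)\,\alpha\,G(k(1))$.

We use the identity $H(x,q)=\int_x^q(t-x)\,dt/v(t)$ and the standard bounds
$$\frac{(x-q)^2}{2\max v}\le H(x,q)\le\min\Big\{\frac{(x-q)^2}{2\min v},\ \frac{(x-q)^2}{v(q)}\Big\},\tag{2}$$
where the extrema of $v$ are taken between $x$ and $q$. Since $H(x,q)\ge\kappa(q)-x[\ln(q/x)+1+\kappa(q)]$, we also have
$$H(x,q)\sim\kappa(q)\quad\text{as }x/q\to0,\text{ uniformly in }q\le\tfrac12.\tag{3}$$

**Lemma 1.** *Write $l,u,D$ for their values at $x$.*

*(a) The set $\{q:H(x,q)\le a\}$ has length at most $w$ if and only if $D\ge a$. The function $D$ is convex and symmetric about $\frac12$. In particular, $D\le\kappa(w)$.*

*(b) $cw^2/(v(x)+w)\le D\le Cw^2/(v(x)+w)$.*

*(c) If $q\notin(l,u)$ is at distance $d$ from $[l,u]$, then $H(x,q)\ge(1+d/w)D$. If $x<q\le u$, then $D\ge(1+(u-q)/w)H(x,q)$.*

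*(d) The function $u$ is increasing, and $u'(x)=u'(1-x)$. For $0<x\le\frac12$,*
$$u'\ge c\,l/u,\qquad xe^{-1-D/x}\le l\le xe^{-D/x}.$$

*(e) If $x\le\frac12$, then $u-x\ge w/2$. If also $|q-u|\le\tau w$ with $\tau\le c$, then $|H(x,q)-D|\le C\tau D$.*

*(f) For fixed $w$, the derivatives $u'$ and $u''$ are bounded on $(0,1)$.*

**Proof.** (a) The length is strictly increasing in $a$ and equals $w$ at $a=D$. Moreover,
$$D(x)=\min_{0\le t\le1-w}\max\{H(x,t),H(x,t+w)\},$$
which is convex because $H$ is jointly convex. Symmetry follows from $H(1-x,1-q)=H(x,q)$.

(b) One of $l,u$ is at a distance between $w/2$ and $w$ from $x$, so (2) gives the lower bound. For $x\le\frac12$ we have $D\le H(x,x+w)\le w^2/v(x+w)$ and $x+w\le\frac12+w_0<1$. This gives the upper bound.

(c) Both inequalities follow from the convexity of $H(x,\cdot)$ and $H(x,x)=0$.

(d) Implicit differentiation gives
$$u'=\frac{\operatorname{logit}u-\operatorname{logit}l}{(x-l)/v(l)+(u-x)/v(u)}>0.\tag{4}$$
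The symmetry of $u'$ follows from $u(1-x)=1-l(x)$. For $x\le\frac12$, the numerator in (4) is at least $w/u$ and the denominator is at most $Cw/l$. The bounds on $l$ follow from $-x\le D-x\ln(x/l)\le0$.

(e) For $x\le\frac12$ and $t\ge0$ we have $v(x+t)\ge v(x-t)$. Hence $H(x,x+t)\le H(x,x-t)$ for $t\le x$, and so $u-x\ge x-l$. Between $u$ and $q$ the derivative of $H(x,\cdot)$ is at most $Cw/(x+w)$. Now apply (b).

(f) By smoothness and symmetry it suffices to let $x\to0$. Then $D\ge H(x,w)\to\kappa(w)$, so (d) gives $l\le e^{-c/x}$ and $\operatorname{logit}u-\operatorname{logit}l=O(1/x)$. Multiply the numerator and denominator of (4) by $l$. The new denominator is asymptotic to $x$, so $u'=l'=O(l/x^2)$. One more differentiation gives $u''=O(l/x^4)$. $\square$

Put $\Lambda'=\Lambda$ for the CH limits. For the CP limits put $\Lambda'=z^2/2$, where $\Phi(-z)=\alpha$ and $\Phi$ is the standard normal distribution function. In the latter case $e^{-\Lambda'}\sim\alpha\sqrt{4\pi\Lambda}$. In both cases $\Lambda-\ln\Lambda\le\Lambda'\le\Lambda$.

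**Lemma 2.** *Let $x=\overline X_n$. The interval $[L,U]$ contains $\{q:nH(x,q)\le\Lambda'\}$ and is contained in $\{q:nH(x,q)\le\Lambda\}$. Consequently:*

- *stopping at $n$ implies $nD(x)\ge\Lambda'$;*
- *continuing at a stage $n$ implies $nD(x)<\Lambda$;*
- *$U\le p$ implies $x<p$ and $nH(x,p)\ge\Lambda'$.*

**Proof.** For the CH limits the inclusions hold by definition. For Bernoulli variables, $k<n$ and $q\ge k/n$,
$$\Phi\Big(-\sqrt{2nH(k/n,q)}\Big)\le\Pr\nolimits_q\{S_n\le k\}\le e^{-nH(k/n,q)}.$$
The left inequality is due to Zubkov and Serov [17], and the right one is in [9]. Hence the CP limit satisfies $U>k/n$ and $\Lambda'\le nH(k/n,U)\le\Lambda$. The lower limit is symmetric. The consequences follow from the inclusions and Lemma 1(a). $\square$

For $0<\theta<p$ define
$$W_n(\theta)=\Big(\frac\theta p\Big)^{S_n}\Big(\frac{1-\theta}{1-p}\Big)^{n-S_n}=\exp\big\{nH(\overline X_n,p)-nH(\overline X_n,\theta)\big\}.$$
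By convexity each one-step factor has mean at most one, so $W_n(\theta)$ is a supermartingale. The next lemma is standard. Its second part is the peeling argument used in [8].

**Lemma 3.** *For $x<p$, $0<m\le m'$, $B\ge1$ and $t>0$,*
$$\Pr\{\exists n\ge m:\overline X_n\le x\}\le e^{-mH(x,p)},$$
$$\Pr\{\exists n\in[m,m']:\overline X_n<p,\ nH(\overline X_n,p)\ge B\}\le e^{1-B}\Big(1+B\ln\frac{m'}m\Big),\tag{5}$$
$$\Pr\{\exists n\ge m:|\overline X_n-p|\ge t\}\le2\exp\Big(-\frac{mt^2}{2(v(p)+t)}\Big).\tag{6}$$

**Proof.** The first bound is the maximal inequality for $W_n(x)$, with $x=0$ obtained as a limit. For (5), cover $[m,m']$ by blocks whose endpoints have ratio $e^{1/B}$. On each block the first bound gives $\exp(-Be^{-1/B})\le e^{1-B}$. For (6), apply the first bound to $X_i$ and to $1-X_i$, and use (2). $\square$

**Lemma 4.** *Let the $X_i$ be Bernoulli with $p\le\frac12$, and let $m_k=\min\{n>k:U(n,k)\le p\}$. Fix $a>0$. Uniformly in $p$ and $0\le k\le k(a)$,*
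$$m_k\sim\Lambda/\kappa(p),\qquad p\,(m_{k+1}-m_k)\to\infty .$$
*Moreover, uniformly in $p$,*
$$\sum_{k\le k(a)}\Pr\{S_{m_k}=k\}\sim\sum_{k\le k(a)}\Pr\{S_{m_k}\le k\}\sim\chi(p)\,\alpha\,G(k(a)).$$

**Proof.** Write $\kappa=\kappa(p)$. The estimate of $m_k$ follows from Lemma 2 and (3).

Suppose $n\ge\Lambda/(2\kappa)$ and $k\le k(a)+1$, so that $(k+1)/(np)\le C/\ln\Lambda$. Let $h(n,k)$ be $\Pr\{S_n\le k\}$ for CP and $e^{-nH(k/n,p)}$ for CH. Then $U(n,k)\le p$ if and only if $h(n,k)\le\alpha$. In both cases
$$h(n+1,k)\ge(1-p)h(n,k),\qquad h(n,k+1)\ge c\,(\ln\Lambda)\,h(n,k).$$
For CP this follows from the ratios of consecutive binomial probabilities, which also show that $\Pr\{S_n\le k\}\sim\Pr\{S_n=k\}$. For CH it follows from the partial derivatives
$$\partial_n[nH(k/n,p)]=\kappa+\ln(1-k/n),\qquad\partial_k[nH(k/n,p)]=\operatorname{logit}(k/n)-\operatorname{logit}p.\tag{7}$$
Consequently $(1-p)\alpha<h(m_k,k)\le\alpha$, and
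$$\alpha\ge h(m_{k+1},k+1)\ge c\,(\ln\Lambda)(1-p)^{m_{k+1}-m_k+1}\alpha .$$
This proves the assertion about the gaps.

Stirling's formula gives $\Pr\{S_n=k\}\sim e^{-nH(k/n,p)}/\sqrt{2\pi k}$ as $k\to\infty$. For all $k$ in our range it gives the upper bound $Ce^{-nH(k/n,p)}/\sqrt{1+k}$. Thus the terms with $k\le k(b)$ contribute at most $C\alpha G(k(b))$ to either sum. Taking $b$ small and subdividing $[b,a]$, we see that it suffices to prove the following claim: for fixed $0<b<b'\le a$, the average of $h(m_k,k)/\alpha$ over $k(b)\le k\le k(b')$ is $\chi(p)+o(1)$.

Both the average and $\chi(p)$ lie in $[1-p,1]$, so we may assume that $p$ is bounded away from zero. Let $f(n,k)$ be $nH(k/n,p)$ for CH and $nH(k/n,p)+\frac12\ln(2\pi k)$ for CP. Then $\ln h=-f+o(1)$. Let $t(k)\sim\Lambda/\kappa$ be the real solution of $f(t(k),k)=\Lambda$. By (7), $\partial_nf=\kappa+O(1/\ln\Lambda)$ and $\partial_kf=O(\ln\ln\Lambda)$ near this curve, and
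$$t'(k)=B-\kappa^{-1}\ln k+o(1),$$
where $B$ does not depend on $k$.

Fix integers $\nu\ne0$ and $J\ge1$. Shifting $k$ by $j<J$ changes the average of $e^{2\pi i\nu t(k)}$ by $o(1)$. Its modulus is therefore at most $o(1)$ plus the average of
$$\Big|\frac1J\sum_{j=0}^{J-1}e^{2\pi i\nu j(B-\kappa^{-1}\ln k)}\Big| .$$
This expression is at most $J^{-1/2}$ unless $\nu(B-\kappa^{-1}\ln k)$ is within $J^{-1/2}$ of an integer. The proportion of such $k$ is at most $CJ^{-1/2}+o(1)$, with $C$ independent of $J$ and $B$. Since $J$ is arbitrary, Weyl's criterion shows that $t(k)$ is asymptotically uniform modulo one.

Unless $t(k)$ is within $o(1)$ of an integer, $m_k=\lceil t(k)\rceil$ and $h(m_k,k)/\alpha=e^{-\kappa(m_k-t(k))}+o(1)$. The required average is therefore $\int_0^1e^{-\kappa s}ds+o(1)=\chi(p)+o(1)$. $\square$

## B Proof of Theorem 1

The lower bound follows from Theorem 2, so we prove the upper bound. In this appendix, an *error* is the event $\boldsymbol U\le p$.

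For real $n\ge\Lambda'/\kappa(p)$, let $y_n\in[0,p)$ solve $nH(y_n,p)=\Lambda'$, and put $K(n)=ny_n$. An error at stage $n$ implies $S_n\le K(n)$. The functions $y_n$ and $K(n)$ are increasing. So is $n(p-y_n)=\Lambda'(p-y_n)/H(y_n,p)$, by convexity. With $\lambda_n=\operatorname{logit}p-\operatorname{logit}y_n$,
$$\frac{dy_n}{d\ln n}=\frac{H(y_n,p)}{\lambda_n}\le p-y_n.\tag{8}$$

Put $p_0=\frac34+\frac{w_0}2<1$. If $p\le p_0$ and $K(n)\ge k(1)$, then
$$\frac p{y_n}\le C\ln\Lambda,\qquad\lambda_n(p-y_n)\le C(\ln\Lambda)H(y_n,p),\qquad\lambda_n^2K(n)\ge\frac{c\Lambda}{\ln\Lambda}.\tag{9}$$
Indeed, $(p-y_n)^2/(2p)\le H(y_n,p)\le y_n\ln\Lambda$ gives the first inequality. The other two follow from it, from (2), and from $(p-y_n)/p\le\lambda_n\le C(p-y_n)/y_n$.

The next lemma recovers the factor missing from Hoeffding's bound, in the spirit of Talagrand [13] and Bentkus [2].

**Lemma 5.** *Let $p\le p_0$. Let $m\le m'\le m(1+1/(\Lambda\ln\Lambda))$ be integers with $K(m)\ge k(1)$. Then*
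$$\Pr\{\exists n\in[m,m']:S_n\le K(n)\}\le Ce^{-\Lambda'}\sqrt{(\ln\Lambda)/\Lambda}.$$

**Proof.** Put $y=y_m$, $\lambda=\lambda_m$, $d=m(p-y)$ and $g(t)=\max(0,1+\lambda t)$. The event implies $np-S_n\ge d$ for some $n\le m'$. By Doob's inequality its probability is at most $\mathbb E[g(Y)]$, where $Y=m'p-S_{m'}-d$. Since $g$ is convex, this expectation can only increase if the $X_i$ are replaced by Bernoulli variables of mean $p$.

Let $\psi=\lambda(p-y)-H(y,p)$. Changing the Bernoulli parameter from $p$ to $y$ gives
$$\mathbb E_p[g(Y)]=e^{-\Lambda'+(m'-m)\psi}\,\mathbb E_y[g(Y)e^{-\lambda Y}].$$
By (9), $(m'-m)\psi\le C$. The function $g(t)e^{-\lambda t}$ is unimodal, with maximum $1$ and integral $e/\lambda$. Its sum over any translate of $\mathbb Z$ is thus at most $1+e/\lambda$. Each binomial probability under $\Pr_y$ is at most $C/\sqrt{K(m)}$. The result follows from $K(m)\ge k(1)$ and the last inequality in (9). $\square$

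**Lemma 6.** *Fix $0<\eta<1$, and put $\beta=\eta/10$ and $\tau=\Lambda^{\beta-1}$. For every schedule and every $p$,*
$$\Pr\big\{\boldsymbol U\le p,\text{ and either }S_N>k(1+\eta)\text{ or }u(\overline X_N)\le p-\tau w\big\}\le Ce^{-\Lambda'}\Lambda^{1/2-\beta}(\ln\Lambda)^{3/2}.$$
*The right side is $o(\alpha G(k(1)))$.*

**Proof.** The last assertion follows from the value of $\Lambda'$. Call an event *negligible* if its probability obeys the stated bound. An error at any single stage has probability at most $e^{-\Lambda'}$ and is negligible. We use Lemma 2 repeatedly.

*Step 1: the range of $N$.* Let $V=v(p)+w$ and $n_\pm=M^{\pm1}\Lambda V/w^2$, where $M$ is a large constant. By Lemma 1(b),
$$N\ge c\Lambda\big(v(\overline X_N)+w\big)/w^2\ge c\Lambda/w .$$
If $N<n_-$, then $v(\overline X_N)+w\le V/(cM)$. This forces $V/w\ge cM$ and $|\overline X_N-p|\ge V/2$. By (6) with $m=c\Lambda/w$, the probability is at most $2e^{-\Lambda}$ when $M$ is large.

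Continuing at the first stage $n>n_+$ implies $v(\overline X_n)+w\ge cMV$, and hence $|\overline X_n-p|\ge V$. By (6), this has probability at most $2e^{-M\Lambda/4}$. An error at that stage itself is negligible. We may therefore assume $n_-\le N\le n_+$. Note that $n_+/n_-=M^2$.

*Step 2: errors with $u(\overline X_N)\le p-\tau w$.* Lemma 1(c) gives $NH(\overline X_N,p)\ge(1+\tau)\Lambda'$. By (5), the probability is at most $C\Lambda e^{-(1+\tau)\Lambda'}$, which is negligible. From now on, assume $u(\overline X_N)>p-\tau w$.

*Step 3: errors with $\overline X_N>\frac12$.* Here $p>\frac12$. On $[\frac12,p]$, the function $H(\cdot,p)$ decreases and $D$ is nondecreasing. Let $x_*$ be their crossing point if $H(\frac12,p)>D(\frac12)$, and let $x_*=\frac12$ otherwise. On this interval, $\min\{H(x,p),D(x)\}\le H(x_*,p)\le D(x_*)$. So the error requires $N\ge n_*:=\Lambda'/H(x_*,p)$.

By (5), errors with $N\in[n_*,n_*\Lambda/\Lambda']$ have probability at most $Ce^{-\Lambda'}\ln\Lambda$. Continuing at the first later stage $n$ implies $D(\overline X_n)<D(x_*)$, and hence $\overline X_n<x_*$. This has probability at most $e^{-nH(x_*,p)}\le e^{-\Lambda}$. Thus these errors are negligible.

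*Step 4: errors with $\overline X_N\le\frac12<y_N$.* Here $u(\frac12)>p-\tau w$, so Lemma 1(e) gives $H(\frac12,p)\le(1+C\tau)D(\frac12)$. Therefore
$$N>\Lambda'/H(\tfrac12,p)\ge(1-C\tau)\Lambda/D(\tfrac12).$$
Sampling cannot continue beyond the first stage that is at least $\Lambda/D(\frac12)$. By (5), the probability is at most $C\Lambda^\beta e^{-\Lambda'}$, which is negligible.

Every remaining error occurs at a stage in the set
$$T=\{n\in[n_-,n_+]:K(n)>k(1+\eta),\ y_n\le\tfrac12,\ u(y_n)>p-\tau w\}.$$
By monotonicity, $T$ is a real interval. If it is nonempty, then $p\le\frac12+w_0+\tau\le p_0$, so (9) and Lemma 5 apply on $T$. Let $T_1$ be the subinterval on which $u(y_n)\le p+\tau w$, and let $T_2=T\setminus T_1$.

*Step 5: the interval $T_1$ is short.* Let $y=y_n$ with $n\in T_1$. By Lemma 1(e),
$$\frac{D(y)}y\le(1+C\tau)\frac{\Lambda'}{K(n)}\le\frac{\ln\Lambda}{1+\eta/2}.$$
Also $u(y)\le2p\le Cy\ln\Lambda$. Lemma 1(d) now gives
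$$u'(y)\ge c\,\Lambda^{-1/(1+\eta/2)}/\ln\Lambda\ge\Lambda^{3\beta-1}.$$
Since $u(y_n)$ varies by at most $2\tau w$ on $T_1$, the value $y_n$ varies by at most $2w\Lambda^{-2\beta}$.

Lemma 1(e) also gives $p-y_n\ge w/4$. By (8) and (9), $d\ln n/dy_n\le C(\ln\Lambda)/w$. So $\ln n$ varies by at most $C\Lambda^{-2\beta}\ln\Lambda$ on $T_1$. Hence the integers in $T_1$ are covered by $C\Lambda^{1-2\beta}(\ln\Lambda)^2$ blocks as in Lemma 5, and errors in $T_1$ are negligible.

*Step 6: few stages in $T_2$ permit an error.* For $n\in T_2$, Lemma 1(c) gives
$$nD(y_n)\ge(1+\tau)\Lambda'\ge(1+\tau/2)\Lambda .$$
For $x\le y_n$ we have $D(x)\ge D(y_n)$. For $x>y_n$, convexity and the bound $D(y_n/2)\le CD(y_n)$ from Lemma 1(b) give
$$D(x)\ge D(y_n)\big(1-C(x-y_n)/y_n\big).$$
Thus continuing at a stage $n\in T_2$ implies $S_n>(1+c\tau)K(n)$.

The sums $S_n$ are nondecreasing. So an error at a later stage $n'\in T_2$ requires $K(n')>(1+c\tau)K(n)$. By (8) and (9), $d\ln K/d\ln n\le p/y_n\le C\ln\Lambda$, and therefore $\ln(n'/n)\ge c\tau/\ln\Lambda$. Since $n_+/n_-=M^2$, at most $C\Lambda^{1-\beta}\ln\Lambda$ stages of $T_2$ permit an error. Applying Lemma 5 to each of them completes the proof. $\square$

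We can now finish the proof of Theorem 1. An error not covered by Lemma 6 has $S_N\le k(1+\eta)$ and $p<u(\overline X_N)+\tau w$. Since $N\ge c\Lambda/w$, it has $\overline X_N\le Cw/\ln\Lambda$, and so $p\le(1+o(1))w<\frac12$.

Replacing $X_i$ by $1-X_i$ turns the event $\boldsymbol L\ge p$ into an error for the mean $1-p$. At most one of $p$ and $1-p$ is below $\frac12$. It therefore suffices to bound
$$P^*=\Pr\{\boldsymbol U\le p,\ S_N\le k(1+\eta)\}\qquad\text{for }p\le(1+o(1))w .$$

Suppose first that $p\le(1-\eta)w$. An error requires $N\ge\Lambda'/\kappa(p)\ge\Lambda'/((1-\eta)\kappa(w))$. Let $n$ be the first stage that is at least $\Lambda'/\kappa(p)$. By (3), every $k\le k(1+\eta)$ satisfies $nD(k/n)\ge nH(k/n,w)\ge\Lambda$. So no later stage contributes to $P^*$, and $P^*\le\alpha$.

If $p>(1-\eta)w$, note that an error with $S_N=k$ implies $N\ge m_k$, and hence $S_{m_k}\le k$. Lemma 4 gives
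$$P^*\le(1+o(1))\,\chi(p)\,\alpha\,G(k(1+\eta)).$$
Letting $\alpha\to0$ and then $\eta\to0$ proves the upper bound. $\square$

## C Proof of Theorem 2

Fix $0<\eta<1$. Put $k_0=\lfloor k(1-\eta)\rfloor$ and $E=\{S_N\le k_0\}$, and define $m_k$ as in Lemma 4 with $p=w$.

If $S_{m_k}\le k$, then $U\le w$ at time $m_k$, so $N\le m_k$. Hence $E$ contains the disjoint events
$$E_k=\{S_{m_k}=k,\ S_{m_j}>j\text{ for }k<j\le k_0\},\qquad 0\le k\le k_0 .$$
By Lemma 4, $\gamma:=\min_{k<k_0}w(m_{k+1}-m_k)\to\infty$. The exponential Markov inequality gives
$$\Pr\nolimits_w\{S_{m_{k+i}}-S_{m_k}\le i\}\le\exp\{i-(1-e^{-1})i\gamma\},$$
and the sum of these bounds over $i\ge1$ is $o(1)$. By independence of increments, $\Pr_w(E_k)\sim\Pr_w\{S_{m_k}=k\}$. Lemma 4 now yields
$$\Pr\nolimits_w(E)\ge(1-o(1))\,\chi(w)\,\alpha\,G(k_0).$$

On $E$ we have $\Lambda'/\kappa(w)\le N\le m_{k_0}$, so $N\sim\Lambda/\kappa(w)$. Put $t=w/(\Lambda\ln\Lambda)$. The likelihood ratios of the stopped sample satisfy, on $E$,
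$$\frac{d\Pr_{w+t}}{d\Pr_w}\ge\Big(1-\frac t{1-w}\Big)^N=1-o(1),$$
$$\ln\frac{d\Pr_t}{d\Pr_{w+t}}\ge(N-k_0)\kappa(w)-k_0\ln(1+\Lambda\ln\Lambda)=(\eta-o(1))\Lambda .$$

Let $\delta_*=\sup_p\Pr_p\{p\notin I\}$. The interval $I$ cannot contain both $t$ and $w+t$. Therefore
$$(1-o(1))\Pr\nolimits_w(E)\le\Pr\nolimits_{w+t}\{w+t\notin I\}+\Pr\nolimits_{w+t}(E\cap\{t\notin I\})\le\big(1+e^{-\eta\Lambda/2}\big)\delta_* .$$
Letting $\alpha\to0$ and then $\eta\to0$ completes the proof. $\square$

## D Proof of Theorem 3

In this appendix and the next, $w$ is fixed and $\kappa=\kappa(w)$. Since $D$ is bounded above and away from zero, $c\Gamma\le N\le C\Gamma$.

We first count the possible terminal points $(n,k)$, writing $x=k/n$. By convexity and symmetry, $|x-x'|\le s$ with $s$ small implies
$$|D(x)-D(x')|\le D(0)-D(s)\le\kappa-H(s,w)\le Cs\ln(1/s).$$
One observation changes the sample mean by at most $1/n$, and the stopping condition failed at time $n-1$. Hence $|nD(x)-\Gamma|\le C\ln\Gamma$ at every terminal point.

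Divide $[0,1]$ into $\lceil\Gamma\rceil$ equal cells. For $x$ in a given cell, there are at most $C\ln\Gamma$ possible values of $n$, and at most $C$ values of $k$ for each. So each cell accounts for at most $C\ln\Gamma$ terminal points.

Suppose that $p\notin(l(x),u(x))$ at a terminal point. We have $nD(x)/w\ge\Gamma$, so Stirling's formula and Lemma 1(c) give
$$\Pr\nolimits_p\{S_n=k\}\le\frac{Ce^{-A(x)}\,\phi(x)}{(\ln\Gamma)^3\sqrt{1+\Gamma v(x)}},\qquad\phi(x)=e^{-\Gamma|p-l(x)|}+e^{-\Gamma|p-u(x)|}.$$
Let $\tilde x=\min(x,1-x)$. We sum this bound in two ranges.

If $\tilde x\le\kappa/\ln\Gamma$, then $e^{-A(x)}=\delta/\sqrt\Gamma$. These points contribute at most
$$\frac{C\delta\ln\Gamma}{(\ln\Gamma)^3\sqrt\Gamma}\sum_{0\le j\le\Gamma}(1+j)^{-1/2}=o(\delta).$$

If $\tilde x>\kappa/\ln\Gamma$, then $e^{-A(x)}=\delta\sqrt\Gamma\,e^{-\kappa/\tilde x}$ and $v(x)\ge c/\ln\Gamma$. On the cell containing $x$, both $e^{-\kappa/\tilde x}$ and $\phi$ vary by bounded factors, the latter by Lemma 1(f). Throughout that cell, Lemma 1(d) and $D\le\kappa$ give $e^{-\kappa/\tilde x}\le C(\ln\Gamma)u'(x)$. These points therefore contribute at most
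$$\frac{C\delta(\ln\Gamma)^{5/2}}{(\ln\Gamma)^3}\ \Gamma\int_0^1u'(x)\phi(x)\,dx .$$
Since $l'=u'$, the integral is at most $4/\Gamma$. The total error probability is thus $o(\delta)$, uniformly in $p$.

It remains to bound the sample size, and by symmetry we may take $p\le\frac12$. Let $\ell(x)=D(p)+D'(p)(x-p)$. Then $\ell\le D\le\kappa$ on $[0,1]$. Let $N'$ be the first $n$ at which
$$\sum_{i\le n}\ell(X_i)\ge A(p)+3\ln\ln\Gamma+2 .$$
Then $N'\ge c\Gamma$, and Wald's identity gives $D(p)\mathbb E_p[N']\le A(p)+3\ln\ln\Gamma+2+\kappa$.

We have $N\le N'$ unless $A(\overline X_{N'})>A(p)+2$. This exception is impossible if $p\le\kappa/\ln\Gamma$. Otherwise it requires $|\overline X_{N'}-p|\ge p/\ln\Gamma$, which by (6) has probability at most $2\exp(-c\Gamma/(\ln\Gamma)^3)$. Since $N\le C\Gamma$, the result follows. $\square$

## E Proof of Theorem 4

**Lemma 7.** *If $p\le\frac14$ and $N\le C\Gamma$ is a stopping time, possibly randomized, then*
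$$\mathbb E_p[ND(\overline X_N)]\le D(p)\,\mathbb E_p[N]+O(\ln\ln\Gamma).\tag{10}$$

**Proof.** The function $D(x)-H(x,w)$ is bounded on $[0,1]$. On $(0,\frac12]$ it equals
$$x\ln\frac w{u(x)}+(1-x)\ln\frac{1-w}{1-u(x)},$$
which has bounded first and second derivatives by Lemma 1(f). It therefore exceeds its tangent at $p$ by at most $C(x-p)^2$ on $[0,1]$. The function $H(x,w)$ exceeds its tangent at $p$ by exactly $H(x,p)$. By Pinsker's inequality,
$$D(x)\le D(p)+D'(p)(x-p)+CH(x,p).$$
Put $x=\overline X_N$, multiply by $N$ and take expectations. The linear term vanishes by Wald's identity. Integrating (5), applied on both sides of $p$, gives $\mathbb E_p[\max_{n\le C\Gamma}nH(\overline X_n,p)]=O(\ln\ln\Gamma)$. $\square$

We turn to the theorem. Taking one observation when the procedure would take none changes $\mathbb E_p[N]$ by at most one, so assume $N\ge1$. Truncate the procedure at $n=\lceil\ln(2/\delta)/(2\varepsilon^2)\rceil$, reporting $(\overline X_n-\varepsilon,\overline X_n+\varepsilon)$ if it has not yet stopped. This does not increase $N$. By Hoeffding's inequality, the error probability is now at most $2\delta$.

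Fix $\eta>0$ and put
$$b=\Gamma^{-1/((1+2\eta)r_2)}+2/\Gamma .$$
Let $\mu$ be the uniform distribution on $[p_{r_1},p_{r_2}]$. Let $\nu$ be the equal mixture of the uniform distributions on $[0,1]$ and $[w,w+b]$. Write $x=\overline X_N$, let $I$ be the reported interval, and set
$$\Pi=\int e^{-NH(x,p)}\mu(dp),\qquad Q=\int_{q\notin I}e^{-NH(x,q)}\nu(dq).$$
Let $\mathbb E_\mu$ denote expectation when $p$ is drawn from $\mu$. A change of measure gives
$$\mathbb E_\mu[Q/\Pi]=\int\Pr\nolimits_q\{q\notin I\}\,\nu(dq)\le2\delta.\tag{11}$$

Suppose $x\le\frac12$, and abbreviate $l(x),u(x)$ to $l,u$. The interval $I$ is disjoint from at least one of
$$J_1=[l,\ l+1/\Gamma],\qquad J_2=[u+1/\Gamma,\ u+2/\Gamma].$$
On both of these intervals, $NH(x,q)\le ND(x)+C$. The case $x>\frac12$ is symmetric. Using the uniform component on $[0,1]$ of $\nu$, and $\Pi\le1$, we obtain in all cases
$$\ln(\Pi/Q)\le ND(x)+\ln\Gamma+C.\tag{12}$$
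By (11), (12) and $D\le\kappa$, we have $\Pr_\mu\{N<\Gamma/(2\kappa)\}\le C\Gamma e^{-\Gamma/2}$. Together with (6), this shows that the event
$$F=\{N\ge\Gamma/(2\kappa),\ \ p_{r_1}/2\le x\le(1+\eta)p_{r_2}\}$$
has probability $1-o(1)$.

We now sharpen (12) on $F$. Pinsker's inequality gives $\Pi\le C(\ln\Gamma)/\sqrt\Gamma$. Since $D(x)\to\kappa$, Lemma 1(d) gives $l+2/\Gamma\le b$. Thus $J_2\subset[w,w+b]$, and if $I$ misses $J_2$, then
$$Q\ge\frac{c\,e^{-ND(x)}}{\Gamma b}.$$
The same bound holds if $I$ misses $J_1$. Indeed, $b\le x/2$, so for $q$ in the right half of $J_1$,
$$N\big(D(x)-H(x,q)\big)=N\int_l^q\frac{x-t}{v(t)}\,dt\ge\frac{Nx}{4\Gamma b}\ge2\ln\Gamma .$$
This gives $Q\ge e^{-ND(x)}$, while $\Gamma b\ge2$. Consequently, on $F$,
$$\ln(\Pi/Q)\le ND(x)+\tfrac12\ln\Gamma+\ln b+\ln\ln\Gamma+C.\tag{13}$$

By (11) and Jensen's inequality, $\mathbb E_\mu[\ln(\Pi/Q)]\ge\Gamma-\ln2$. Apply (13) on $F$, (12) off $F$, and then Lemma 7. This gives
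$$\int D(p)\,\mathbb E_p[N]\,\mu(dp)\ge\Gamma+\Big(\min\Big\{1,\frac1{(1+2\eta)r_2}\Big\}-\frac12-o(1)\Big)\ln\Gamma .$$
Finally, apply this inequality to each part of a finite partition of $[r_1,r_2]$, and let the mesh and $\eta$ tend to zero. $\square$

## F Proof of Theorem 5

The lower bound follows from Theorem 1, since $\chi(2\varepsilon)\to1$ as $\varepsilon\to0$.

For the CH limits, Lemma 6 and the reduction to $P^*$ in Appendix B hold for all distributions on $[0,1]$. It remains to bound $P^*$ for $p\le\frac12$. We use the method of mixtures [12].

For real $k\ge0$, let $n(k)$ solve $K(n(k))=k$, and put $\theta(k)=k/n(k)$. Both functions are increasing, and $n(k)\ge\Lambda/\ln2$. It follows that $\theta(j)$ lies between $k/n(k)$ and $j/n(k)$.

An error with $S_N=k$ has $N\ge n(k)$. For a fixed value of $S_n$, the quantity $W_n(\theta)$ increases with $n$. Hence, for $j>0$,
$$W_N(\theta(j))\ge\exp\{\Lambda-nH(k/n,j/n)\},\qquad n=n(k).\tag{14}$$
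We use this only for $j,k=O(\Lambda/\ln\Lambda)$, so that $j/n$ and $k/n$ tend to zero.

Suppose $k\le\ln\Lambda$, and take $j=\max(1,\lceil k\rceil)$. By (2), $nH(k/n,j/n)\le2$. The maximal inequality, applied to each of the possible values of $j$, bounds the probability of these errors by $e^2\lceil\ln\Lambda\rceil\alpha$. This is $o(\alpha G(k(1)))$.

For $\ln\Lambda<k\le k(1+\eta)$, consider the nonnegative supermartingale
$$W_n^*=\int_0^{k(1+2\eta)}W_n(\theta(j))\,\frac{dj}{\sqrt{2\pi j}},\qquad W_0^*=G(k(1+2\eta)).$$
If $j=k+s\sqrt k$ with $s$ bounded, then $j\sim k$, and (2) gives $nH(k/n,j/n)\le s^2/2+o(1)$. Integrate (14) over $|s|\le s_0$, where $s_0$ is an arbitrarily large constant. This yields $W_N^*\ge(1-o(1))e^\Lambda$, uniformly in $k$. By the maximal inequality,
$$P^*\le(1+o(1))\,\alpha\,G(k(1+2\eta)).$$
Letting $\alpha\to0$ and then $\eta\to0$ completes the proof. $\square$
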